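# SHARP ASYMPTOTICS FOR THE LOSS OF VOLUME WHEN A POLYTOPE OR A CONVEX BODY IS ENCLOSED IN A SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss in enclosing a convex body of $\mathbf R^n$ in a simplex is measured by the $n$-th root of the least possible ratio of volumes. For polytopes with at most $m$ facets the worst loss is shown to be $(1+o(1))\,e\sqrt{\pi^{-1}\ln(m/n)}$, provided that $m/n\to\infty$ and $\ln m=o(n)$. For arbitrary convex bodies it is $(1+o(1))\sqrt{en/(2\pi)}$ as $n\to\infty$, so the ball is asymptotically the worst body. Here only the order $\sqrt n$ was known. As an application, the method of centres of gravity keeps its optimal order of convergence when it is restarted from a simplex after every $8n$ cuts.

## 1. Introduction

The method of centres of gravity minimizes a convex function on $\mathbf R^n$ with the optimal order of convergence, but its sets of localization acquire a new facet at each step. Sonnevend [15, end of Section 3] proposed to keep them simple by restarts. One begins with a simplex, makes $k$ cuts, encloses the resulting polytope in a new simplex, and repeats. He allows a factor $n^n$ of volume for the enclosure, and so arrives at a period $k$ of order $n\log n$.

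The polytope to be enclosed has at most $n+1+k$ facets. This suggests a question which we have not met in the literature: *how does the loss of volume depend on the number of facets?*

Let $\sigma(K)$ be the least volume of a simplex containing the convex body $K\subset\mathbf R^n$, $n\ge2$, and put

$$\rho(K):=\big(\sigma(K)/\operatorname{vol}K\big)^{1/n}. \tag{1.1}$$

We denote by $\rho(n,m)$ the supremum of $\rho$ over polytopes with at most $m$ facets, and by $\rho(n)$ its supremum over all convex bodies.

The estimation of $\rho(n)$ is an old problem. Chakerian [3] proved $\rho(n)^n\le n^{n-1}$. Galicer, Merzbacher and Pinasco [5] proved $\rho(n)\le C\sqrt n$ with an unspecified constant, which is the best result known to us. The ball shows that this order is exact, so no estimate valid for all bodies can remove the logarithm from Sonnevend's period. For *inscribed* simplices the ball is extremal in every dimension (Macbeath [9]). For circumscribed ones this fails already in the plane, where the parallelogram is the worst body, see [5].

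In Section 2 we describe an enclosing algorithm and show that $\rho(n,m)\le21\sqrt{\ln(2m/n)}$ for all $m>n$. The main results, proved in Sections 3 and 4, are

$$\rho(n,m)=(1+o(1))\,\frac e{\sqrt\pi}\sqrt{\ln\frac mn}\qquad\Big(\frac mn\to\infty,\ \ \frac{\ln m}n\to0\Big), \tag{1.2}$$

$$\rho(n)=(1+o(1))\sqrt{\frac{en}{2\pi}}\qquad(n\to\infty). \tag{1.3}$$

In Section 5 we show that the period $8n$ suffices, while a cycle of fewer than $n$ cuts cannot guarantee a dimension-free decrease of volume per cut.

Several tools are borrowed. The selection of contact points by means of determinants goes back to Dvoretzky and Rogers [4], see also [12], [13]. Naszódi [11] likewise starts from $n$ contact halfspaces and then bounds the cone they form. The Gaussian estimation of intersections of slabs is as in Gluskin [6]. The example for (1.2) follows the idea of Pełczyński and Szarek [13] of taking normals all of whose determinants are small.

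**Remark.** We do not determine the best constant when $m/n$ stays bounded or $\ln m$ is proportional to $n$. Formulas (1.2) and (1.3) determine the ratios of volumes themselves only up to factors $e^{o(n)}$.

## 2. Description of the enclosing algorithm and a first estimation for it

We write $G_r$ for the ball of radius $r$ about the origin and $\omega_n=\operatorname{vol}G_1$, so that $\sqrt n\,\omega_n^{1/n}\to\sqrt{2\pi e}$. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $A^*$ is the transpose of $A$. Classical facts of convexity used without reference can be found in [1].

Let $0$ be interior to $K$, and put $s_a(y):=1-\langle a,y\rangle$. The polar body $K^\circ$ consists of those $a$ for which $s_a\ge0$ on $K$. With $a_1,\dots,a_n$ running over the bases contained in $K^\circ$, define

$$V(K):=\inf\frac{\max_K s_{a_1}\cdots s_{a_n}}{|\det(a_1,\dots,a_n)|},\qquad D(K):=\max|\det(a_1,\dots,a_n)|.$$

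**Lemma 1.** *One has*

$$\frac{n^n}{n!\,D(K)}\le\sigma(K)\le\frac{n^n}{n!}\,V(K).$$

**Proof.** Let $y^*$ maximize $\prod s_{a_i}$ over $K$. All $s_{a_i}(y^*)$ are positive, and the first order condition for $\sum\ln s_{a_i}$ shows that $K$ lies in the simplex

$$\Big\{y\ \Big|\ s_{a_i}(y)\ge0\ \ (1\le i\le n),\quad\sum_i s_{a_i}(y)/s_{a_i}(y^*)\le n\Big\}. \tag{2.1}$$

Its volume is $(n^n/n!)\prod s_{a_i}(y^*)/|\det(a_1,\dots,a_n)|$.

Conversely, a simplex containing $K$ has the form $\{s_{a_i}\ge0,\ 0\le i\le n\}$ with $a_i\in K^\circ$. Its barycentric coordinates are $w_is_{a_i}$, where $w_i>0$ and $\sum w_i=1$. Its volume is therefore $(n!\,w_1\cdots w_n|\det(a_1,\dots,a_n)|)^{-1}$, and $w_1\cdots w_n\le n^{-n}$. □

Since $\rho$ is affinely invariant, we may put $K$ in *John position*, which means that $G_1$ is its largest inscribed ellipsoid. Then $K^\circ\subset G_1$. By John's theorem there are at most $n(n+3)/2$ unit vectors $u_j\in K^\circ$ and weights $c_j>0$ such that

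$$\sum c_ju_j=0,\qquad\sum c_ju_ju_j^*=I,\qquad\sum c_j=n. \tag{2.2}$$

Let $F$ be a subspace of dimension $l\ge1$, and let $u_j'$ be the orthogonal projection of $u_j$ on $F$. The case $F\ne\mathbf R^n$ will be needed in Section 4. For a set $J$ of $l$ indices put

$$d_J:=|\det(u_j')_{j\in J}|,\qquad\mu_J:=\max_K\prod_{j\in J}s_{u_j}.$$

Choose $J$ at random with probability $d_J^2\prod_{j\in J}c_j$. The Cauchy–Binet formula in $F$ and the inequality of arithmetic and geometric means give, for every function $\varphi\ge0$,

$$\mathbf E\prod_{j\in J}\varphi(u_j)=\det\Big(\sum_jc_j\varphi(u_j)u_j'u_j'^*\Big)\le\Big(\frac1l\sum_jc_j\varphi(u_j)\Big)^l. \tag{2.3}$$

For $\varphi=1$ the equality confirms that the probabilities sum to one. Further,

$$\mathbf E\,d_J^{-2}\le\sum_J\prod_{j\in J}c_j\le n^l/l!,$$

so $\mathbf E\,d_J\ge(l!/n^l)^{1/2}$ by Jensen's inequality. Consequently

$$\min_{d_J>0}\frac{\mu_J}{d_J}\le\Big(\frac{n^l}{l!}\Big)^{1/2}\mathbf E\,\mu_J. \tag{2.4}$$

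**Lemma 2.** *One has $\mathbf E\,\mu_J\le\binom{n+l}l(n/l)^l$. In particular, some $J$ satisfies $\mu_J\le(3n/l)^{3l}d_J$.*

**Proof.** Let $p_J=\prod_{j\in J}s_{u_j}$ attain its maximum at $y^*$. The function $p_J^{1/l}$ is concave and nonnegative on $K$. Hence $p_J\ge\lambda^l\mu_J$ on $\lambda y^*+(1-\lambda)K$ for $0\le\lambda\le1$. The mean of $p_J$ over $K$ is thus at least

$$\mu_J\int_0^1l\lambda^{l-1}(1-\lambda)^n\,d\lambda=\mu_J\binom{n+l}l^{-1}.$$

On the other hand, $\sum c_js_{u_j}\equiv n$ by (2.2). So (2.3) gives $\mathbf E\,p_J(y)\le(n/l)^l$ for each $y\in K$, and we average this over $K$. The last assertion follows from (2.4), since $\binom{n+l}l\le(2en/l)^l$ and $n^l/l!\le(en/l)^l$. □

For $F=\mathbf R^n$ we obtain

$$V(K)\le e^{n/2}\,\mathbf E\,\mu_J\le(4\sqrt e)^n. \tag{2.5}$$

The algorithm is now clear. One computes (2.2), draws $J$, maximizes the concave function $\sum_{j\in J}\ln s_{u_j}$ over $K$, and returns (2.1). By Markov's inequality for $\mu_J$ and $d_J^{-2}$, a single draw gives volume at most $8(4e^{3/2})^n$ with probability at least $1/2$.

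It remains to bound the volume of a polytope from below. Let $\xi$ be a standard Gaussian vector. Šidák's inequality [14] states that, for arbitrary vectors $b_j$,

$$\mathbf P(|\langle b_j,\xi\rangle|\le t\text{ for all }j)\ge\prod_j\mathbf P(|\langle b_j,\xi\rangle|\le t). \tag{2.6}$$

If $P\supset G_1$ has at most $m$ facets, the usual Gaussian tail bounds therefore give

$$\mathbf P(\xi\in tP)\ge\big(1-\min\{1,t^{-1}\}\,e^{-t^2/2}\big)^m. \tag{2.7}$$

For $t^2=2\ln(2m/n)$ this is at least $(1-n/(2m))^m\ge2^{-n}$. The density of $\xi$ is at most $(2\pi)^{-n/2}$, so $(\operatorname{vol}P)^{1/n}\ge\sqrt{2\pi}/(2t)$. Combining this with Lemma 1 and (2.5), and noting that $8e^{3/2}/\sqrt\pi<21$, we arrive at the following result.

**Theorem 1.** *For all $m>n\ge2$ one has $\rho(n,m)\le21\sqrt{\ln(2m/n)}$.*

## 3. The exact constant for polytopes

**Theorem 2.** *If $m/n\to\infty$ and $(\ln m)/n\to0$, then*

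$$\rho(n,m)=(1+o(1))\,e\sqrt{\pi^{-1}\ln(m/n)}.$$

We shall replace the factor $4^n$ in (2.5) by a packing number of $K$. The same number will appear in a lower bound for $\operatorname{vol}K$, and will cancel. Let $Z_\varepsilon\subset K$ be a maximal set whose points have mutual distances at least $\varepsilon^3\sqrt n$.

**Lemma 3.** *Let $G_1\subset K$. Let $a,a_1,\dots,a_n$ be random vectors in $K^\circ$ such that $\mathbf Ea=0$ and $\mathbf E\langle a,w\rangle^2\le\Lambda^2\|w\|^2/n$ for all $w$. Suppose that, for some $0<\alpha\le1$ and all continuous $\varphi\ge0$,*

$$\mathbf E\prod_{i=1}^n\varphi(a_i)^\alpha\le\big(\mathbf E\varphi(a)\big)^{\alpha n}. \tag{3.1}$$

*Then, for $\beta\ge0$ and $0<\varepsilon\le\min\{1/2,1/\Lambda\}$,*

$$\mathbf E\max_K\prod_{i=1}^n(s_{a_i}+\beta)^\alpha\le|Z_\varepsilon|\,e^{(\beta+4\varepsilon)n}.$$

**Proof.** Put $Y=\zeta+\varepsilon^2\xi$, where $\zeta$ is uniform on $Z_\varepsilon$, and $\zeta,\xi$ are independent of each other and of the given vectors. Fix the $a_i$ and a point $y\in K$. By (2.6) and Chebyshev's inequality, the symmetric set

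$$C=\{w\mid|\langle a_i,w\rangle|\le1/\varepsilon,\ 1\le i\le n\}$$

satisfies $\mathbf P(\xi\in C)\ge(1-\varepsilon^2)^n$. Symmetry also gives $\mathbf P(\xi\in C+w)\ge e^{-\|w\|^2/2}\,\mathbf P(\xi\in C)$. Some point of $Z_\varepsilon$ is within $\varepsilon^3\sqrt n$ of $y$, so

$$\mathbf P(Y\in y+\varepsilon^2C)\ge|Z_\varepsilon|^{-1}e^{-\varepsilon^2n/2}(1-\varepsilon^2)^n\ge|Z_\varepsilon|^{-1}e^{-\varepsilon n}.$$

On this event $s_{a_i}(Y)+\varepsilon\ge s_{a_i}(y)$ for all $i$. Hence

$$\max_K\prod_i(s_{a_i}+\beta)^\alpha\le|Z_\varepsilon|\,e^{\varepsilon n}\,\mathbf E_Y\prod_i(s_{a_i}(Y)+\beta+\varepsilon)_+^\alpha.$$

Now average over the $a_i$ and apply (3.1) for fixed $Y$. Since $s_a(\zeta)$ is nonnegative with mean one,

$$\mathbf E_a(s_a(Y)+\beta+\varepsilon)_+\le1+\beta+\varepsilon+\frac{\varepsilon^2\Lambda\|\xi\|}{\sqrt n}\le\exp\Big(\beta+\varepsilon+\frac{\varepsilon\|\xi\|}{\sqrt n}\Big).$$

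Finally,

$$\mathbf Ee^{\varepsilon\sqrt n\|\xi\|}\le\mathbf Ee^{\varepsilon(n+\|\xi\|^2)/2}=e^{\varepsilon n/2}(1-\varepsilon)^{-n/2}\le e^{2\varepsilon n}.\qquad\square$$

**The proof of Theorem 2.** Put $t=\sqrt{2\ln(m/n)}$. The assumptions give $t\to\infty$, $n\to\infty$ and $t^2=o(n)$. Fix a small $\varepsilon>0$. All estimates below are meant for sufficiently advanced terms of the sequence $(n,m)$.

*The upper bound.* Let $P$ have at most $m$ facets and be in John position. Let $a$ equal $u_j$ with probability $c_j/n$, and let the $a_i$ be the vectors $u_j$, $j\in J$, drawn with $F=\mathbf R^n$. By (2.2) and (2.3), Lemma 3 applies with $\alpha=\Lambda=1$ and $\beta=0$. Together with Lemma 1 and the first inequality of (2.5), it gives

$$\sigma(P)\le e^{3n/2}e^{4\varepsilon n}|Z_\varepsilon|. \tag{3.2}$$

By (2.7), $\mathbf P(\xi\in tP)\ge e^{-2n/t}$. The inequalities $(1-\varepsilon)n\le\|\xi\|^2\le4n$ fail with probability at most $2e^{-c(\varepsilon)n}$, where $c(\varepsilon)>0$, and this is less than $\frac12e^{-2n/t}$. Where they hold, the Gaussian density is at most $(2\pi e^{1-\varepsilon})^{-n/2}$. So $P':=P\cap G_{2\sqrt n/t}$ satisfies

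$$\operatorname{vol}P'\ge e^{-\varepsilon n}\big(\sqrt{2\pi e}/t\big)^n.$$

The sets $\varepsilon z+(1-\varepsilon)P'$, $z\in Z_\varepsilon$, lie in $P$. They are disjoint as soon as $t\ge4\varepsilon^{-4}$. Therefore

$$\operatorname{vol}P\ge|Z_\varepsilon|\,(1-\varepsilon)^ne^{-\varepsilon n}\big(\sqrt{2\pi e}/t\big)^n. \tag{3.3}$$

Dividing (3.2) by (3.3) yields $\rho(P)\le e^{5\varepsilon}(1-\varepsilon)^{-1}\,et/\sqrt{2\pi}$, as required.

*The lower bound.* Take $m'=\lfloor m/2\rfloor$ independent uniform unit vectors $b_j$, and let

$$P=\{y\mid|\langle b_j,y\rangle|\le1,\ 1\le j\le m'\}.$$

By multilinearity, $D(P)$ is the largest absolute determinant of $n$ of the $b_j$. By Gram–Schmidt orthogonalization, the square of one such determinant is a product of independent variables $X_1,\dots,X_n$. Here $X_i$ is distributed as the squared length of the projection of a uniform unit vector on $\mathbf R^i$. For integers $p\ge1$,

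$$\mathbf EX_i^p=\prod_{r=0}^{p-1}\frac{i+2r}{n+2r}\le\Big(\frac{i+2p}n\Big)^p.$$

Choose $p=\lceil\sqrt{n\ln m}\,\rceil$, so that $\ln m=o(p)$ and $p=o(n)$. By Markov's inequality, with probability at least $3/4$,

$$D(P)^2\le(4m^n)^{1/p}\binom{n+2p}n\frac{n!}{n^n}=e^{-n+o(n)}. \tag{3.4}$$

Next let $r_0=(1+\varepsilon)\sqrt n/t$, and let $\psi(r)=\mathbf P(|\langle b_1,y\rangle|\le1)$ for $\|y\|=r$. A coordinate of $b_1$ has density $(1+o(1))\sqrt{n/(2\pi)}\,(1-x^2)^{(n-3)/2}$. Thus $\psi(r)\le\sqrt n/r$. Integrating the density over $[r_0^{-1},r_0^{-1}+n^{-1/2}]$ gives

$$1-\psi(r_0)\ge\exp\Big(-\frac{(1+o(1))\,t^2}{2(1+\varepsilon)^2}\Big)\ge\Big(\frac mn\Big)^{-1/(1+\varepsilon)}.$$

It follows that $\psi(r_0)^{m'-2n}\le\exp\big(-\frac n3(m/n)^{\varepsilon/(1+\varepsilon)}\big)\le t^{-2n}$. Hence

$$\frac{\mathbf E\operatorname{vol}P}{\omega_n}=\int_0^\infty\psi(r)^{m'}nr^{n-1}dr\le r_0^n+t^{-2n}\int_{r_0}^\infty\Big(\frac{\sqrt n}r\Big)^{2n}nr^{n-1}dr\le2r_0^n.$$

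Some $P$ therefore satisfies both (3.4) and $\operatorname{vol}P\le8\omega_nr_0^n$. For this polytope Lemma 1 gives

$$\rho(P)\ge(1-o(1))\,\frac{e^{3/2}\,t}{(1+\varepsilon)\sqrt{2\pi e}}.$$

Since $\varepsilon$ is arbitrary, the theorem follows. □

## 4. The exact constant for arbitrary convex bodies

**Theorem 3.** *For every $\varepsilon_0>0$ there is an $n_0$ such that every convex body $K\subset\mathbf R^n$, $n\ge n_0$, in John position satisfies*

$$V(K)\le(1+\varepsilon_0)^n\operatorname{vol}K/\omega_n. \tag{4.1}$$

*Consequently, as $n\to\infty$,*

$$\rho(n)=(1+o(1))\,\rho(G_1)=(1+o(1))\sqrt{en/(2\pi)}.$$

The consequence follows from Lemma 1 and Stirling's formula, because $D(G_1)=1$. Put $v=(\operatorname{vol}K/\omega_n)^{1/n}$. If $v>7$, then (4.1) follows from (2.5), since $4\sqrt e<7$. We assume from now on that $v\le7$.

The difficulty is the factor $e^{n/2}$ in (2.5), which arises because randomly drawn normals are far from orthogonal. We shall instead attach a normal to each vector of a random *orthonormal frame*. Three lemmas prepare this construction. Throughout, $\theta$ is uniform on the sphere $S^{n-1}$ unless stated otherwise. We use Poincaré's inequality in the form that an $L$-Lipschitz function on $S^{d-1}$ has variance at most $L^2/(d-1)$.

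**Lemma 4.** *For fixed $\varepsilon$ one has $\ln|Z_\varepsilon|=o(n)$, uniformly over the bodies in John position with $v\le7$.*

**Proof.** Let $\phi(\lambda)=\operatorname{vol}(G_1+\lambda K)/\omega_n$. Packing disjoint balls gives $|Z_\varepsilon|\le\phi(\lambda_1)$ with $\lambda_1=2/(\varepsilon^3\sqrt n)$.

By (2.2), $y=-\sum c_js_{u_j}(y)u_j$ and $\sum c_js_{u_j}(y)=n$. So $K\subset-n\operatorname{conv}\{u_j\}$. As there are $O(n^2)$ vectors $u_j$, the spherical mean $w$ of the support function of $K$ is $O(\sqrt{n\ln n})$. Urysohn's inequality gives $\phi(\lambda)\le(1+\lambda w)^n$. Hence $\ln\phi(\lambda_0)=o(n)$ for $\lambda_0=1/(\sqrt n\ln n)$. Also $\phi(1)\le(2v)^n\le14^n$.

By Steiner's formula $\phi$ is a polynomial with nonnegative coefficients, so $\ln\phi$ is convex in $\ln\lambda$. Since $\lambda_1=\lambda_0^{1-\kappa}$ with $0<\kappa=o(1)$, we get

$$\ln\phi(\lambda_1)\le\ln\phi(\lambda_0)+\kappa n\ln14=o(n).\qquad\square$$

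The next lemma supplies the normals. It is a variant of the classical position of minimal mean norm [1], with the gauge replaced by its Moreau envelope.

**Lemma 5.** *Let $0<\delta<1$. There are a positive definite matrix $T$ and a $\delta^{-3/2}$-Lipschitz map $a:S^{n-1}\to K^\circ$ such that*

$$\mathbf Ea(\theta)=0,\qquad n\,\mathbf E\,a(\theta)\theta^*=T^{-1}-\delta T, \tag{4.2}$$

$$\delta I\le T^{-2}\le\frac2\delta I,\qquad\det T\le\frac4\delta(1+\delta)^nv^n. \tag{4.3}$$

**Proof.** Let $h(x)=\max_{a\in K^\circ}\langle a,x\rangle$ be the gauge of $K$, and put

$$f(x)=\max_{a\in K^\circ}\Big(\langle a,x\rangle-\frac\delta2\|a\|^2\Big).$$

The function $f$ is convex. Its gradient is the projection of $x/\delta$ on $K^\circ$, and so is $\delta^{-1}$-Lipschitz. Since $K^\circ\subset G_1$,

$$h(x)-\delta/2\le f(x)\le\langle\nabla f(x),x\rangle. \tag{4.4}$$

Minimize

$$\mathbf Ef(T\theta+y)+\frac\delta{2n}\|T\|_F^2-\frac1n\ln|\det T|$$

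over invertible $T$ and $y\in\mathbf R^n$. The minimum exists because the first term is at least $h(y)-\delta/2$. By polar decomposition we may take $T$ positive definite. With $a(\theta):=\nabla f(T\theta+y)$, the conditions of stationarity are (4.2).

Let $u$ be a unit eigenvector of $T$ with eigenvalue $\lambda$, and let $\bar\theta=\theta-2\langle\theta,u\rangle u$. Then

$$\lambda^{-1}-\delta\lambda=\frac n2\,\mathbf E\,\langle a(\theta)-a(\bar\theta),u\rangle\langle\theta,u\rangle.$$

Since $T\theta-T\bar\theta=2\lambda\langle\theta,u\rangle u$, the monotonicity and Lipschitz continuity of $\nabla f$ place the right side in $[0,\lambda/\delta]$. This proves the first part of (4.3), and with it the Lipschitz bound for $a$.

By (4.4) and (4.2),

$$\mathbf Eh(T\theta+y)\le\frac\delta2+\frac1n\operatorname{tr}(I-\delta T^2)\le1+\frac\delta2.$$

Spherical means of a convex function increase with the radius. So the mean of $h$ over the ellipsoid $y+TG_1$ is also at most $1+\delta/2$. By Markov's inequality, at least the fraction $\delta/4$ of this ellipsoid lies in $(1+\delta)K$. This is the bound for $\det T$. □

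The main point is that, on a random orthonormal frame, the nonlinear part of such a map cannot appreciably decrease a regularized determinant.

**Lemma 6.** *Fix $L\ge1$ and $0<\eta<1$. Let $b:S^{n-1}\to\mathbf R^n$ be $L$-Lipschitz, with $\mathbf Eb(\theta)=0$ and $n\,\mathbf E\,b(\theta)\theta^*=I$. Let $U=(\theta_1,\dots,\theta_n)$ be uniform in $SO(n)$, and put $B=(b(\theta_1),\dots,b(\theta_n))$. If $n\ge n_0(L,\eta)$, then with probability at least $3/4$*

$$\det(BB^*+\eta I)\ge\eta^{2\eta n}.$$

**Proof.** Constants in $O(\cdot)$ depend only on $L$ and $\eta$. Note that $\|b\|\le2L$. The map $R(\theta):=b(\theta)-\theta$ is $2L$-Lipschitz, is bounded by $3L$, and has no spherical harmonics of degree $0$ or $1$.

*The norm of $B$.* We can generate $\theta_2$ by projecting an independent uniform vector $\theta'$ on $\theta_1^\perp$ and normalizing. Then $\mathbf E\|\theta_2-\theta'\|^2\le2/n$. Poincaré's inequality gives $\mathbf E\langle b(\theta_1),b(\theta')\rangle^2=O(1/n)$, so the same bound holds with $\theta_2$ in place of $\theta'$. Thus $\mathbf E\|B^*B\|_F^2=O(n)$, and

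$$\mathbf E\|B\|^2=O(\sqrt n). \tag{4.5}$$

*A recursion.* Let $U_j,B_j$ consist of the first $j$ columns of $U,B$, and put $M_j=U_j^*B_j$. As is usual for non-Hermitian random matrices, we double the dimension:

$$\Delta_j:=\det(M_j^*M_j+\eta I)=\det\begin{pmatrix}\sqrt\eta\,I&M_j\\-M_j^*&\sqrt\eta\,I\end{pmatrix},\qquad\Delta_0:=1.$$

With $W=(M_j^*M_j+\eta I)^{-1}M_j^*$, the inverse of the last matrix is

$$\begin{pmatrix}\sqrt\eta\,(M_jM_j^*+\eta I)^{-1}&-W^*\\W&\sqrt\eta\,(M_j^*M_j+\eta I)^{-1}\end{pmatrix},\qquad\|W\|\le\frac1{2\sqrt\eta}.$$

Write $\theta$ for $\theta_{j+1}$. The matrix $M_{j+1}$ arises from $M_j$ by adding the column $U_j^*b(\theta)$, the row $\theta^*B_j$, and the corner entry $\theta^*b(\theta)$. So $\Delta_{j+1}/\Delta_j$ is the determinant of a $2\times2$ Schur complement. Its diagonal entries are at least $\sqrt\eta$. Its other entries are $q_j$ and $-q_j$, where

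$$q_j=\theta^*\Xi\,b(\theta)=1+\theta^*\Xi R(\theta),\qquad\Xi:=I-B_jWU_j^*.$$

Here we used $U_j^*\theta=0$. Hence

$$\ln(\Delta_{j+1}/\Delta_j)\ge\ln(\eta+q_j^2)\ge-\eta^{-1/2}|q_j-1|. \tag{4.6}$$

*Estimation of $q_j$.* Let $j<k:=\lfloor(1-\eta)n\rfloor$. Given $U_j$, the matrix $\Xi$ is fixed, and $\theta$ is uniform on the unit sphere of a subspace of dimension $n-j\ge\eta n$. As a function of $\theta$, the number $q_j$ is $5L\|\Xi\|$-Lipschitz. By Poincaré's inequality and (4.5), its conditional variance has expectation $O(n^{-1/2})$.

The conditional mean of $q_j-1$ is $\operatorname{tr}(\Xi H)$, where $H=\mathbf E(R(\theta)\theta^*\mid U_j)$. Let $\theta'$ be a conditionally independent copy of $\theta$, and let $t=\langle\theta,\theta'\rangle$. Then

$$\mathbf E\|H\|_F^2=\mathbf E\,t\,\langle R(\theta),R(\theta')\rangle.$$

The unconditional law of $(\theta,\theta')$ is rotation invariant. The Funk–Hecke formula and Laplace's integral [10] therefore give

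$$\mathbf E\big(\langle R(\theta),R(\theta')\rangle\mid t\big)=\sum_{r\ge2}Q_r(t)\,\mathbf E\|R_r\|^2,\qquad Q_r(t)=\mathbf E_\chi\big(t+i\sqrt{1-t^2}\,\chi\big)^r.$$

Here $R_r$ is the harmonic component of degree $r$, and $\chi$ is a coordinate of a uniform point of $S^{n-2}$. The number raised to the power $r$ has modulus at most one. So $|Q_r(t)|\le t^2+1/(n-1)$ for $r\ge2$, and

$$\mathbf E\|H\|_F^2\le9L^2\,\mathbf E\,|t|\Big(t^2+\frac1{n-1}\Big)=O(n^{-3/2}).$$

Since always $\|\Xi\|_F^2=O(n)$, we conclude that $\mathbf E(q_j-1)^2=O(n^{-1/2})$.

Summing (4.6) and applying Markov's inequality, we obtain $\ln\Delta_k\ge-O(n^{3/4})$ with probability at least $3/4$. It remains to note that $n-k\le\eta n+1$ and

$$\det(BB^*+\eta I)\ge\det(B_kB_k^*+\eta I)=\eta^{n-k}\det(B_k^*B_k+\eta I)\ge\eta^{n-k}\Delta_k.\qquad\square$$

**The proof of Theorem 3.** Fix $0<\beta<1$ with $e^{9\beta}\le1+\varepsilon_0$. Choose $0<\tau\le\min\{\beta,10^{-2}\}$ so small that

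$$\beta^{-l}(3n/l)^{3l}\le e^{\beta n}\qquad\text{whenever}\quad1\le l\le\frac{4n}{\ln(1/\tau)}. \tag{4.7}$$

In what follows $n$ is large in terms of $\beta$ and $\tau$. Apply Lemma 5 with $\delta=\tau^4$. For a random frame $U$ put $a_i=a(\theta_i)$ and $A=(a_1,\dots,a_n)$.

*The determinant.* By (4.2) and (4.3), the map $b(\theta)=Ta(\theta)+\delta T^2\theta$ satisfies the assumptions of Lemma 6 with $L=\delta^{-2}+1$. We have $B=T(A+\delta TU)$. Take $\eta=\tau^7$. By (4.3),

$$T^{-1}(BB^*+\eta I)T^{-1}\le(1+\tau^2)AA^*+(1+\tau^{-2})\delta^2T^2+\eta T^{-2}\le(1+\tau^2)(AA^*+2\tau^2I).$$

Thus, with probability at least $3/4$,

$$\det(A^*A+2\tau^2I)\ge\frac{\eta^{2\eta n}}{(1+\tau^2)^n(\det T)^2}\ge e^{-\tau n}v^{-2n}. \tag{4.8}$$

*The product of the slacks.* The Brascamp–Lieb inequality on $SO(n)$ of Barthe, Cordero-Erausquin, Ledoux and Maurey [2] states that, for nonnegative functions $\psi_i$ on the sphere,

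$$\mathbf E\prod_{i=1}^n\psi_i(\theta_i)\le\prod_{i=1}^n\big(\mathbf E\psi_i(\theta)^2\big)^{1/2}.$$

It gives (3.1) with $\alpha=1/2$. By Poincaré's inequality we may take $\Lambda=2\tau^{-6}$, and we put $\varepsilon=1/\Lambda$. Lemmas 3 and 4 give $\mathbf E\max_K\prod(s_{a_i}+\beta)^{1/2}\le e^{3\beta n}$. So, with probability at least $3/4$,

$$\max_K\prod_{i=1}^n(s_{a_i}+\beta)\le16e^{6\beta n}. \tag{4.9}$$

Fix a frame satisfying both (4.8) and (4.9).

*Removal of the regularization.* For $\mathcal I\subset\{1,\dots,n\}$ let $\Gamma_{\mathcal I}\le1$ be the Gram determinant of the vectors $a_i$, $i\in\mathcal I$. We have

$$\det(A^*A+2\tau^2I)=\sum_{\mathcal I}(2\tau^2)^{n-|\mathcal I|}\,\Gamma_{\mathcal I},\qquad\sum_{\mathcal I}(2\tau)^{n-|\mathcal I|}\le e^{2\tau n}.$$

By (4.8), some $\mathcal I$ with $l=n-|\mathcal I|$ satisfies $\tau^l\Gamma_{\mathcal I}\ge e^{-3\tau n}v^{-2n}$. Since $v\le7$, this implies

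$$\Gamma_{\mathcal I}^{-1/2}\le e^{3\tau n/2}v^n,\qquad l\le\frac{4n}{\ln(1/\tau)}.$$

If $l\ge1$, apply Lemma 2 to the orthogonal complement $F$ of the $a_i$, $i\in\mathcal I$. The vectors $u_j$, $j\in J$, complete them to a basis with absolute determinant $\Gamma_{\mathcal I}^{1/2}d_J$. On $K$ we have $\prod_{i\in\mathcal I}s_{a_i}\le\beta^{-l}\prod_{i=1}^n(s_{a_i}+\beta)$. So (4.7) and (4.9) yield

$$V(K)\le16e^{6\beta n}\,\beta^{-l}(3n/l)^{3l}\,\Gamma_{\mathcal I}^{-1/2}\le e^{9\beta n}v^n.$$

If $l=0$, no completion is needed and the same final bound holds. □

**Remark.** If $K=-K$, then $K$ lies in a parallelotope of volume $2^n/D(K)$, and $1/D(K)\le V(K)$ by Lemma 1. Thus (4.1) shows that the ball is also asymptotically the worst symmetric body for enclosure in parallelotopes, again in the sense of $n$-th roots. The Dvoretzky–Rogers estimate [4] exceeds the value for the ball by the factor $\sqrt e$. By [13], this factor cannot be removed using the volume of the John ellipsoid alone.

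## 5. Acceleration of the simplex-polyhedral method

Let $f:\mathbf R^n\to\mathbf R$ be convex, and let the simplex $P_0$ contain a minimum point $x^*$, with $f^*=f(x^*)$. A *cycle* of length $k$ starts from a simplex and makes $k$ cuts $\langle g(x_j),y-x_j\rangle\le0$, where $g(x_j)\in\partial f(x_j)$. It ends by enclosing the remaining polytope in a simplex. If a zero subgradient is met, the method stops.

**Theorem 4.** *(a) Let $k\ge8n$. Let each $x_j$ be the centre of gravity of the current polytope, and let the enclosures satisfy the bound of Theorem 1. Then every cycle multiplies the volume by at most $e^{-k/100}$. If $N$ is a multiple of $k$, then*

$$\min_{j\le N}f(x_j)-f^*\le e^{-N/(100n)}\big(\max_{P_0}f-f^*\big). \tag{5.1}$$

*(b) Let $1\le k<n$. There are a convex $f$ with a minimum point in $P_0$ and a choice of subgradients such that, for arbitrary $x_1,\dots,x_k$, the first cycle multiplies the volume by at least $\exp\big(-\frac k{2n(n-k)}\big)$. This remains true for the deep cuts $f(x_j)+\langle g(x_j),y-x_j\rangle\le\min_if(x_i)$.*

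**Proof.** (a) By Grünbaum's theorem [7], a cut through the centre of gravity keeps at most the fraction $1-1/e$ of the volume. Put $\kappa=k/n$. The polytope has $m\le n+1+k$ facets, so $2m/n\le2\kappa+3$. By Theorem 1, the logarithm of the volume falls in one cycle by at least

$$k\Big(\ln\frac e{e-1}-\frac{\ln21+\frac12\ln\ln(2\kappa+3)}\kappa\Big). \tag{5.2}$$

The bracket increases for $\kappa\ge8$. At $\kappa=8$ it exceeds $0.4586-0.4481>1/100$.

If $e^{-N/(100n)}<\lambda\le1$, the set $x^*+\lambda(P_0-x^*)$ has larger volume than the current simplex. So one of its points $y$ has been cut off at some $x_j$. Then

$$f(x_j)\le f(y)\le f^*+\lambda\big(\max_{P_0}f-f^*\big),$$

which gives (5.1).

(b) Let $y_0,\dots,y_n$ be the barycentric coordinates of $P_0$, scaled to have sum $n+1$. We use $y_1,\dots,y_n$ as coordinates, so that $\operatorname{vol}P_0=(n+1)^n/n!$. Take $f=\max_iy_i\ge1$, and let $g$ be the gradient of a maximal coordinate. Every cut, central or deep, then has the form $y_i\le c$ with $c\ge1$.

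Put $d=n-k$. After renumbering, the remaining polytope contains

$$[0,1]^k\times\{y_{k+1},\dots,y_n\ge0,\ \ y_{k+1}+\dots+y_n\le d+1\}.$$

This set is a Minkowski sum $C_1+\dots+C_{k+1}$ of $k$ segments and a $d$-dimensional simplex. We now extend to it the bound known for parallelotopes in a simplex [8].

Let a simplex $S$ contain the sum, and let $\ell_0,\dots,\ell_n$ be the linear parts of its barycentric coordinates. Put $r_i=-\sum_p\min_{C_i}\ell_p$. Then $C_i$ lies in a translate of $r_iS$, and $\sum r_i\le1$ by the additivity of support functions.

Take in each $C_i$ the edges issuing from one vertex. The absolute determinant of these $n$ edges is $(d+1)^d$. The determinant is affine in each vertex separately. Without decreasing its absolute value, we may therefore move each vertex of $C_i$ to a vertex of the translate of $r_iS$. Any $n$ edges of $S$ have determinant $0$ or $\pm n!\operatorname{vol}S$. Hence

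$$(d+1)^d\le n!\operatorname{vol}S\cdot r_1\cdots r_k\,r_{k+1}^d\le n!\operatorname{vol}S\cdot\frac{d^d}{n^n}.$$

The derivative of $x\ln(1+1/x)$ is at most $1/(2x^2)$, so

$$\frac{\operatorname{vol}S}{\operatorname{vol}P_0}\ge\frac{(1+1/d)^d}{(1+1/n)^n}\ge\exp\Big(\frac1{2n}-\frac1{2d}\Big).\qquad\square$$

Thus for $k\le n/2$ a cycle can guarantee a logarithmic decrease of at most $n^{-2}$ per cut. This is the order which Yamnitsky and Levin [17] attain with $k=1$. From $k=8n$ on, the decrease per cut is bounded below independently of the dimension. By (5.2), the guarantee approaches that of the method without restarts as $k/n\to\infty$, however slowly. We do not know where between $n$ and $8n$ the change takes place.

Theorem 4 counts only evaluations of $f$ and $g$. The difficulty of computing centres of gravity, pointed out in [15], remains. The same order of convergence with $O(n)$ stored cuts is attained without restarts by Vaidya's method [16], which deletes cuts one at a time.
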